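# Counting Subgraphs in Kernel Graphs: Paying for Vertices Instead of Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi, Indyk, Kacham, Silwal and Zhou estimate the total weight of triangles in a kernel graph with $\widetilde O(\tau^{-3})$ kernel density estimation (KDE) queries, where $\tau$ is the smallest edge weight. This is a factor of $1/\tau$ per edge of the triangle. For a dense pattern on $r$ vertices, the same accounting gives $\tau^{-\Theta(r^2)}$. We ask whether the geometry of a kernel graph lets us pay for the vertices of the pattern instead.

For the Gaussian, exponential, Laplacian and rational quadratic kernels, in any dimension, we estimate the density of every regular pattern in time $\tau^{-O(r\log r)}$. For $\Delta$-regular patterns the same algorithm runs in time $n^{O(r\log\Delta/\Delta)}$ on $n$ points with no assumption on $\tau$, so the bound *improves* as the pattern gets denser. For triangles it makes $\widetilde O(\tau^{-5/4})$ KDE queries. A second algorithm handles every pattern in time $\tau^{-O(r^{3/2}\log r)}$. Under Gap-ETH, Gaussian cliques require time $\tau^{-\Omega(r\log\log r)}$. The worst-case exponent for regular patterns is therefore nearly linear in $r$, but not linear.

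## 1 Introduction

Let $X\subset\mathbb R^d$ be a set of $n$ points and $k$ a kernel with values in $(0,1]$. The kernel graph is the complete graph on $X$ with edge weights $k(x,y)$. Bakshi et al. [BIK+23] designed algorithms for this graph whose cost depends on the following parameter.

**Parameterization 1.1.** Every edge weight is at least $\tau$.

One of their applications is the total weight of triangles, where the weight of a triangle is the product of its edge weights. This definition extends to any pattern.

**Definition 1.2 (Pattern densities).** For a simple graph $H=([r],E)$, let
$$w(x_1,\dots,x_r)=\prod_{ij\in E}k(x_i,x_j).$$

- $Z(H)$ is the mean of $w$ over independent uniform points of $X$.
- $Z^*(H)$ is its mean over tuples of distinct points of $X$.
- The *partite* density $Z(H;V_1,\dots,V_r)$ is its mean over $V_1\times\dots\times V_r$, for given $V_i\subseteq X$.

The total weight of triangles is $\binom n3Z^*(K_3)$. The densities $Z$ and $Z^*$ agree up to a factor $1\pm\varepsilon$ once $n$ is large in terms of $\tau$, $r$ and $\varepsilon$ (Lemma 3.5).

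Since $\tau^{|E|}\le w\le1$, averaging $O(\tau^{-|E|}/\varepsilon^2)$ random tuples estimates each density. The triangle bound of [BIK+23] has this exponent too. For arbitrary weights in $[\tau,1]$, a quadratic exponent is necessary for partite cliques under Gap-ETH (Theorem 7.2). We study the following question.

> *In a kernel graph, must the exponent of $1/\tau$ grow with the number of edges of the pattern?*

### 1.1 Our Results

The answer is no. Our algorithms apply to every kernel of the form
$$k(x,y)=e^{-\|\varphi(x)-\varphi(y)\|^2},\tag{1}$$
where $\varphi$ maps into a Hilbert space. By Schoenberg's theorem [Sch38], these are the positive kernels with unit diagonal all of whose positive powers are positive semidefinite. They include the four kernels considered in [BIK+23]. The map $\varphi$ need not be known.

**Table 1.** Cost of a $(1\pm\varepsilon)$-approximation to $Z(H)$. We omit factors of $d$, $\varepsilon^{-2}$, $\mathrm{poly}(r)$ and logarithms.

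| Pattern | Random tuples | This paper |
|---|---|---|
| Triangle | $\tau^{-3}$ (as in [BIK+23]) | $\tau^{-5/4}$ KDE queries |
| $\Delta$-regular | $\tau^{-r\Delta/2}$ | time $\tau^{-O(r\log\Delta)}$ |
| $\Delta$-regular, no bound on $\tau$ | $n^{r-1}$ | time $n^{O(r\log\Delta/\Delta)}$ |
| Complete multipartite | $\tau^{-\lvert E\rvert}$ | time $\tau^{-O(r\log r)}$ |
| Arbitrary | $\tau^{-\lvert E\rvert}$ | time $\tau^{-O(r^{3/2}\log r)}$ |

Our main result concerns regular patterns. Write $\ell_\Delta=\frac12+\frac13+\dots+\frac1{\Delta+1}\le\ln(\Delta+1)$.

**Theorem 1.3 (Informal; see Theorem 5.2).** If $H$ is connected and $\Delta$-regular, then $Z(H)$ can be estimated with about
$$\min\big\{\tau^{-r\ell_\Delta/2},\ n^{(r-1)\ell_\Delta/\Delta}\big\}$$
KDE queries.

In particular, every regular pattern of degree $\Omega(r)$ can be handled in time $n^{O(\log r)}$ on every dataset. For cliques the time is about $n^{1+\ln r}$.

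For irregular patterns, our exponent depends on the *energy* $\mathcal E(H)$, the sum of the absolute values of the adjacency eigenvalues.

**Theorem 1.4 (Informal; see Theorem 6.1).** For every $H$, all three densities can be estimated in time $\tau^{-O((r+\mathcal E(H))\log r)}$.

Cauchy–Schwarz gives $\mathcal E(H)\le\sqrt{2r|E|}\le r^{3/2}$. A complete multipartite graph has only one positive eigenvalue, so its energy is at most $2r$.

**Theorem 1.5 (Informal; see Theorem 7.2).** Under Gap-ETH, approximating the density of $K_r$ in a Gaussian kernel graph requires time $\tau^{-\Omega(r\log\log r)}$, and also time $n^{\Omega(\log\log r)}$.

Two gaps remain. We do not determine the clique exponent between $r\log\log r$ and $r\log r$. We also do not obtain a nearly linear exponent for irregular patterns of large energy.

## 2 Technical Overview

**Placing one vertex at a time.** By (1), $-\ln w$ is the Laplacian quadratic form of $H$. Gaussian elimination rewrites it as $\sum_j\beta_j\|x_j-c_j\|^2$, where $c_j$ is an average of the earlier points. We can thus draw $x_j$ as a weighted neighbor of the virtual point $c_j$. The product of the kernel densities met along the way is an unbiased estimate of $Z(H)$.

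**Bounding the estimate.** Suppose one of these densities is large. Then placing *all* $r$ vertices near the corresponding center shows that $Z(H)$ is large as well. For a regular pattern this comparison would be lossless if every $\beta_j$ equaled $\Delta$. The ratio $\beta_j/\Delta$ is the escape probability of a random walk on $H$. In a random vertex order, it falls short of $1$ by at most $\ell_\Delta/\Delta$ on average.

**Irregular patterns.** Vertices of different degrees may prefer different parts of the dataset, so this comparison fails. We instead decouple the vertices with an auxiliary Gaussian vector and build that vector in small steps with an adaptive drift. A telescoping argument bounds the estimate by the true density times second-order remainders. The remainders depend on a trace, which brings in $\mathcal E(H)$ and keeps the dimension out.

**Hardness.** We store $\Theta(\log\log r)$ Boolean variables in each coordinate of a point $c$. A statistic of the noisy point $c+\xi$ tests whether $c$ encodes a satisfying assignment. The dataset consists of random points that pass the test. A solution then creates a peak in the kernel density, and this peak dominates the clique weight.

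## 3 Further Related Works

**Remark 3.1 (Subgraph counts).** The closest result is the triangle algorithm of [BIK+23]. The single-edge pattern is the kernel sum problem [BIMW21, SSX25]. Zhang [Zha26] estimates moments of Gaussian kernel densities in a stream, with bounds that depend on the dimension. In general graphs, cliques can be counted in time about $n^{\omega r/3}$ [NP85], where $\omega$ is the matrix multiplication exponent, and subgraph counts can be estimated by sampling [AKK19]. For cliques, neither approach gives an exponent of $1/\tau$ below $\Theta(r^2)$ or an exponent of $n$ below $\Theta(r)$. We know of no earlier algorithm that does so for high-dimensional kernel graphs.

**Remark 3.2 (Regular patterns).** Our first estimator is an instance of sequential importance sampling [RR55], and its sampling step is the tree descent of [BIK+23]. The new part is the variance bound, which has two relatives in extremal combinatorics. The product of our $\beta_j$ counts the spanning trees of $H$, which Alon [Alo90] showed to be $(\Delta(1-o(1)))^r$ as $\Delta\to\infty$. Sah, Sawhney, Stoner and Zhao [SSSZ20] showed that $K_{\Delta+1}$ maximizes normalized homomorphism counts into positive semidefinite targets; it is also the extreme case of Lemma 5.4. Our analysis involves the maximum of a kernel density, but we never need to locate it, a problem studied in [LLM+19].

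**Remark 3.3 (Partition functions).** Our second algorithm borrows two ideas from the Ising sampler of Koehler, Lee and Risteski [KLR22]: a Hubbard–Stratonovich transform for positive eigenvalues, and a self-consistent tilt for negative ones. They place a grid on the eigenspace of the large positive eigenvalues. Here every eigenvalue is repeated once per dimension of the feature space, so such a grid is too large. The process we use in its place is inspired by the stochastic control approach to mean-field bounds [Eld18].

### 3.1 Preliminaries

We identify $x$ with $\varphi(x)$. Decreasing $\tau$ if necessary, we assume $L:=\ln(1/\tau)\ge1$. All squared distances are at most $L$. A kernel evaluation costs $O(d)$. Real arithmetic, elementary functions and Gaussian samples have unit cost. The notation $\widetilde O$ hides powers of $\log(n/\varepsilon)$. Let
$$F_\beta(c)=\frac1n\sum_{x\in X}e^{-\beta\|x-c\|^2}.$$
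Fix a balanced binary tree with leaf set $X$, and call the set of leaves below a node a *block*.

**Definition 3.4 (KDE query).** The input is a block $S$, a scale $\beta\in(0,\Delta]$, and a convex combination $c$ of at most $r$ data points. The query returns $\sum_{x\in S}e^{-\beta\|x-c\|^2}$ up to a factor $1\pm\eta$, where $\eta=1/(3r\lceil\log_2n\rceil)$.

By convexity, each term of the sum is at least $\tau^\Delta$. For the Gaussian kernel, this is an ordinary KDE query on the dataset $\sqrt\beta S$, with threshold $\tau^\Delta$ in place of $\tau$. For any kernel of the form (1), the terms can be computed from kernel values, since $c=\sum_ip_ix_i$ satisfies
$$\|x-c\|^2=\sum_ip_i\|x-x_i\|^2-\tfrac12\sum_{i,j}p_ip_j\|x_i-x_j\|^2.\tag{2}$$

**Lemma 3.5.** Let $H$ have maximum degree $\Delta$ and let $\varepsilon\le1$. If $n\ge r^2\tau^{-\Delta}/\varepsilon$, then $Z^*(H)\in(1\pm\varepsilon)Z(H)$.

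*Proof.* Deleting the edges at $j$ shows that tuples with $x_i=x_j$ contribute at most $Z(H-j)/n\le\tau^{-\Delta}Z(H)/n$ to $Z(H)$. Let $p\ge1-\varepsilon/2$ be the probability that a random tuple has distinct entries. Summing over pairs $i<j$ gives $(1-\varepsilon/2)Z(H)\le pZ^*(H)\le Z(H)$. ∎

## 4 Algorithmic Building Blocks

### 4.1 Sampling a Neighbor of a Virtual Point

Recording the branching probabilities of the tree descent makes it exactly unbiased. For this reason the accuracy of our queries does not depend on $\varepsilon$.

**Lemma 4.1.** Given $c$ and $\beta$, with $O(\log n)$ KDE queries we can output $x\in X$ and a weight $0\le\omega\le e^{1/r}F_\beta(c)$ such that, for every function $f$,
$$\mathbb E[\omega f(x)]=\frac1n\sum_{y\in X}e^{-\beta\|y-c\|^2}f(y).$$

*Proof.* Descend from the root, choosing each child with probability proportional to its query answer. Let $x$ be the leaf reached and $q$ the product of the probabilities used. Set $\omega=e^{-\beta\|x-c\|^2}/(nq)$.

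Conditioning level by level gives $\mathbb E[\mathbf 1\{x=y\}/q]=1$ for every leaf $y$, which proves the identity. With exact answers we would have $\omega=F_\beta(c)$. Each of the at most $\lceil\log_2n\rceil$ levels increases $\omega$ by a factor of at most $\frac{1+\eta}{1-\eta}\le e^{3\eta}$. ∎

### 4.2 Eliminating the Pattern

An *excursion* from a vertex of $H$ is a simple random walk that starts there and stops at its first return.

**Lemma 4.2.** Let $H$ be connected, with vertices ordered $1,\dots,r$. Then
$$\sum_{ij\in E}\|x_i-x_j\|^2=\sum_{j=2}^r\beta_j\|x_j-c_j\|^2,$$
where $c_j$ is a fixed convex combination of $x_1,\dots,x_{j-1}$, and
$$\beta_j=\deg(j)\cdot\Pr[\text{an excursion from $j$ visits an earlier vertex}].$$
All coefficients can be computed in time $\mathrm{poly}(r)$.

*Proof.* It suffices to treat scalars and then sum over coordinates. Let $D_j(x_1,\dots,x_j)$ be the minimum of the left side over $x_{j+1},\dots,x_r$. This is a quadratic form, with $D_1=0$ and $D_{j-1}=\min_{x_j}D_j$. Completing the square gives
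$$D_j=D_{j-1}+\beta_j(x_j-c_j)^2.$$
Here $c_j$ is the value at $j$ of the harmonic extension of $x_1,\dots,x_{j-1}$, and is therefore a convex combination of them. By the Dirichlet principle, $\beta_j=D_j(0,\dots,0,1)$ is the effective conductance between $j$ and $\{1,\dots,j-1\}$. This equals the degree times the escape probability [LP16, Chapter 2]. Gaussian elimination computes the coefficients. ∎

### 4.3 Reducing to Small Parts

**Lemma 4.3.** Let $Z$ be any of the three densities. We can sample multisets $U_1,\dots,U_r$, each of size at most $s=\lceil\tau^{-r}\rceil$, such that $Y=Z(H;U_1,\dots,U_r)$ satisfies $\mathbb EY=Z$ and $\mathbb EY^2\le(4r)^rZ^2$.

*Proof.* For the partite density, let $U_i$ consist of $s$ independent samples from $V_i$. Taking $V_i=X$ covers $Z(H)$. Clearly $\mathbb EY=Z$.

Draw tuples $x,x'$ independently from $\prod_iU_i$. The probability that they use the same sample exactly at the positions in $I$ is at most $s^{-|I|}$. On this event, delete from $w(x')$ the edges meeting $I$. What remains is independent of $x$ and has mean at most $\tau^{-r|I|}Z$. Hence
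$$\mathbb EY^2\le\sum_{I\subseteq[r]}(\tau^{-r}/s)^{|I|}Z^2\le2^rZ^2.$$

For $Z^*(H)$, choose uniformly random disjoint sets of size $\min\{s,\lfloor n/r\rfloor\}$. Again $\mathbb EY=Z$. If the size is $s$, then $n\ge2r$. The calculation above applies, except that $x$ and the remaining part of $x'$ are conditioned to be disjoint. That event has probability at least $\binom{2r}{r}^{-1}\ge4^{-r}$, so $\mathbb EY^2\le8^rZ^2$. Otherwise the size is at least $n/(2r)$. Then $Y\le(2r)^rZ$ always holds, so $\mathbb EY^2\le(2r)^rZ^2$. ∎

## 5 Regular Patterns

In this section $H$ is connected and $\Delta$-regular with $\Delta\ge2$, and $Z=Z(H)$. Connectivity is no restriction, since $Z$ is multiplicative over components.

> **Algorithm 5.1 (Harmonic Sampling).**
>
> **Input:** Dataset $X$ and an ordering of the vertices of $H$.
>
> **Operation:**
> 1. Draw $x_1$ uniformly from $X$.
> 2. For $j=2,\dots,r$, take $c_j,\beta_j$ from Lemma 4.2 and draw $(x_j,\omega_j)$ using Lemma 4.1.
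>
> **Output:** $W=\prod_{j=2}^r\omega_j$.

**Theorem 5.2.** Let $M=\min\{\tau^{-r\ell_\Delta/2},\,n^{(r-1)\ell_\Delta/\Delta}\}$. With probability $9/10$, we can approximate $Z$ within a factor $1\pm\varepsilon$ using $O(Mr\log n/\varepsilon^2)$ KDE queries and $\widetilde O(Md\,\mathrm{poly}(r)/\varepsilon^2)$ further time.

We need two lemmas. The first bounds every kernel density in terms of $Z$.

**Lemma 5.3.** For every $c$ and every $\beta\in(0,\Delta]$, we have $F_\beta(c)\le Z^{\beta/(r\Delta)}$.

*Proof.* Let $\nu$ be the distribution on $X$ proportional to $e^{-\Delta\|x-c\|^2}$. Regularity gives
$$\sum_{ij\in E}\|x_i-x_j\|^2=\Delta\sum_i\|x_i-c\|^2-2\sum_{ij\in E}\langle x_i-c,x_j-c\rangle.$$
By Jensen's inequality and independence,
$$Z=F_\Delta(c)^r\,\mathbb E_{\nu^{\otimes r}}\exp\Big(2\sum_{ij\in E}\langle x_i-c,x_j-c\rangle\Big)\ge F_\Delta(c)^r\,e^{2|E|\,\|\mathbb E_\nu x-c\|^2}\ge F_\Delta(c)^r.$$
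Concavity of $z\mapsto z^{\beta/\Delta}$ gives $F_\beta(c)\le F_\Delta(c)^{\beta/\Delta}$, which finishes the proof. ∎

Set $\beta_1=0$, and define the *deficit* of an ordering by
$$\theta=1-\frac1{r\Delta}\sum_{j=1}^r\beta_j\in[0,1].$$

**Lemma 5.4.** A uniformly random ordering satisfies $\mathbb E\theta\le\ell_\Delta/\Delta$.

*Proof.* Fix a vertex $v$. Let $\rho\ge2$ be the number of distinct vertices on an excursion from $v$, including $v$. The excursion meets no earlier vertex exactly when $v$ comes first among these $\rho$ vertices. The ordering is independent of the excursion, so
$$\mathbb E[1-\beta_v/\Delta]=\mathbb E[1/\rho].$$

Suppose the excursion has just found its $i$th distinct vertex, where $2\le i\le\Delta$. Until it finds another or returns to $v$, its current vertex has at least $\Delta-i+1$ unvisited neighbors and at most one edge to $v$. It therefore finds another vertex first with probability at least $\frac{\Delta-i+1}{\Delta-i+2}$. Multiplying these bounds gives
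$$\Pr[\rho>j]\ge\frac{\Delta-j+1}{\Delta}\qquad(1\le j\le\Delta).$$
Thus $\rho$ stochastically dominates the uniform distribution on $\{2,\dots,\Delta+1\}$, and $\mathbb E[1/\rho]\le\ell_\Delta/\Delta$. Now average over $v$. ∎

*Proof of Theorem 5.2.* We have $Z\ge\tau^{r\Delta/2}$. The constant tuples also give $Z\ge n^{1-r}$. Hence $Z^{-\ell_\Delta/\Delta}\le M$.

Put $\zeta=1/(r\ln n)$, so that $Z^{-\zeta}\le e$. By Lemma 5.4 and Markov's inequality, a random ordering has $\theta\le\ell_\Delta/\Delta+\zeta$ with probability $\Omega(\zeta)$. The best of $O(r\log n)$ random orderings therefore has this property with probability $0.99$. Fix that ordering.

Applying Lemma 4.1 for $j=r,\dots,2$, and then Lemma 4.2, gives
$$\mathbb EW=n^{-r}\sum_{x\in X^r}\prod_{j=2}^re^{-\beta_j\|x_j-c_j\|^2}=Z.$$
By Lemmas 4.1 and 5.3, every run satisfies
$$0\le W\le e\prod_{j=2}^rF_{\beta_j}(c_j)\le eZ^{1-\theta}\le e^2MZ.$$
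So $\mathbb EW^2\le e^2MZ^2$. By Chebyshev's inequality, the mean of $O(M/\varepsilon^2)$ runs has the required accuracy. ∎

**Corollary 5.5.** For every kernel of the form (1), and with no preprocessing, $Z$ can be approximated within a factor $1\pm\varepsilon$ with probability $2/3$ in time
$$\widetilde O\Big(\frac{d\,\mathrm{poly}(r)}{\varepsilon^2}\cdot\min\big\{\tau^{-\Delta-r\ell_\Delta/2},\ n^{1+(r-1)\ell_\Delta/\Delta}\big\}\Big).$$

*Proof.* Using (2), a query can be answered exactly by summing at most $n$ terms. Alternatively, the terms lie in $[\tau^\Delta,1]$, so $O(\tau^{-\Delta}\eta^{-2}\log(1/p))$ random terms give a valid answer with probability $1-p$. Take $1/p$ to be $100$ times the number of queries. With probability $0.99$, the execution then coincides with one in which every invalid answer is replaced by the exact value. ∎

For Gaussian triangles we have $\ell_2=5/6$, so $M\le\tau^{-5/4}$. After preprocessing, the data structure of [CKNS20] answers a query with threshold $\tau^2$ in time $\widetilde O(d\tau^{-0.346-o(1)})$. The estimate then takes time $\widetilde O(d\tau^{-1.6}/\varepsilon^2)$.

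## 6 Arbitrary Patterns

**Theorem 6.1.** For every $H$ on $r\ge2$ vertices, each of the three densities can be approximated within a factor $1\pm\varepsilon$, with probability $9/10$, in time $d\,\varepsilon^{-2}\tau^{-O((r+\mathcal E(H))\log r)}$.

In view of Lemma 4.3, we first consider $Z=Z(H;U_1,\dots,U_r)$ with $|U_i|\le s$. Place one of these points at the origin and factor the Gram matrix, which is determined by the kernel values. This gives explicit vectors in $\mathbb R^D$, with $D\le rs$, of squared norm at most $L$. We view a tuple as a vector $x\in\mathbb R^{rD}$, on which $r\times r$ matrices act blockwise.

Let $A$ be the adjacency matrix of $H$ and let $\mathcal E=\mathcal E(H)$. Write $2A=P^2-Q^2$, where $P$ and $Q$ are the square roots of the positive and negative parts of $2A$. Since $\operatorname{tr}A=0$ and $\|A\|\le r$,
$$\operatorname{tr}P^2=\mathcal E,\qquad\|P\|^2\le2r,\qquad\|Q\|^2\le2r.$$
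With $a(x)=\sum_i\deg(i)\|x_i\|^2$, we have
$$\ln w(x)=-a(x)+\langle x,Ax\rangle=-a(x)+\tfrac12\|Px\|^2-\tfrac12\|Qx\|^2.$$

For $h,b\in\mathbb R^{rD}$, define
$$\Gamma(h,b)=\tfrac12\|b\|^2+\ln\mathbb E_x\,e^{-a(x)+\langle h,Px\rangle-\langle b,Qx\rangle},\qquad G(h)=\min_b\Gamma(h,b),$$
where $x$ is uniform on $\prod_iU_i$. Let $\nu_{h,b}$ be the distribution proportional to the exponential in this formula, and let $m$ be its mean. This is a product distribution, so we can evaluate $\Gamma$ and $m$, and sample from $\nu_{h,b}$, in time $\mathrm{poly}(r,s)$. We have
$$\nabla_h\Gamma=Pm,\qquad\nabla_b\Gamma=b-Qm.$$

Set $t_0=0$ and $t_1=1/(2r)$. Divide $[t_1,1]$ into $\lceil(32r^4L)^2\rceil$ equal parts, with endpoints $t_1<\dots<t_J=1$. Let $\delta_j=t_j-t_{j-1}$.

Call $b$ *balanced for $h$* if $\|b-Qm\|^2\le1/J$. The function $\Gamma(h,\cdot)$ is $1$-strongly convex and $(1+2rL)$-smooth, and its gradient at $0$ has squared norm at most $2r^2L$. Gradient descent therefore finds a balanced $b$ in $\mathrm{poly}(r,L)$ steps.

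> **Algorithm 6.2 (Field Sampling).**
>
> **Input:** Pattern $H$ and multisets $U_1,\dots,U_r\subset\mathbb R^D$.
>
> **Operation:**
> 1. Set $y_0=0$. For $j=1,\dots,J$:
>    - (a) Let $h_j=y_{j-1}/t_j$, and find $b_j$ balanced for $h_j$.
>    - (b) Let $u_j=\nabla_h\Gamma(h_j,b_j)$.
>    - (c) Draw $v_j\sim N(\delta_ju_j,\delta_jI)$ and set $y_j=y_{j-1}+v_j$.
> 2. Find $b$ balanced for $y_J$, and draw $x\sim\nu_{y_J,b}$.
>
> **Output:**
> $$W=\exp\Big(\Gamma(y_J,b)-\tfrac12\|Qx-b\|^2\Big)\prod_{j=1}^Je^{-\langle u_j,v_j\rangle+\delta_j\|u_j\|^2/2}.$$

**Lemma 6.3.** $\mathbb EW=Z$.

*Proof.* Given the path, the first factor of $W$ has mean
$$\mathbb E_x\exp\big(-a(x)+\langle y_J,Px\rangle-\tfrac12\|Qx\|^2\big),$$
with $x$ uniform, whatever $b$ is. The second factor is the likelihood ratio that turns the $v_j$ into independent $N(0,\delta_jI)$ vectors. After this change of measure, $y_J$ is a standard Gaussian vector, and $\mathbb Ee^{\langle y_J,Px\rangle}=e^{\|Px\|^2/2}$. ∎

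Write $\nu_j$, $m_j$ and $\Gamma_j$ for the objects at $(h_j,b_j)$, so that $u_j=Pm_j$. Define the remainder
$$R_j(z)=\ln\mathbb E_{x\sim\nu_j}e^{\langle z,P(x-m_j)\rangle}.$$

**Lemma 6.4.** Every run satisfies $\ln W\le\ln Z+1+\sum_jt_jR_j(v_j/t_j)$.

*Proof.* The matrix $A$ has zero diagonal and $\nu_j$ is a product distribution. Hence $\mathbb E_{\nu_j}\langle x,Ax\rangle=\frac12\|u_j\|^2-\frac12\|Qm_j\|^2$. Writing $Z$ as an expectation under $\nu_j$ and applying Jensen's inequality gives
$$\ln Z\ge\Gamma_j-\tfrac12\|b_j\|^2-\langle h_j,u_j\rangle+\langle b_j,Qm_j\rangle+\tfrac12\|u_j\|^2-\tfrac12\|Qm_j\|^2.$$
Since $b_j$ is balanced, it follows that
$$\Gamma_j-\langle h_j,u_j\rangle+\tfrac12\|u_j\|^2\le\ln Z+\tfrac1{2J}.\tag{3}$$

Next, every $h$ satisfies
$$-\tfrac1{2J}\le G(h)-\Gamma_j-\langle u_j,h-h_j\rangle\le R_j(h-h_j).\tag{4}$$
The upper bound is the inequality $G(h)\le\Gamma(h,b_j)$. For the lower bound, joint convexity of $\Gamma-\frac12\|b\|^2$ gives
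$$\Gamma(h,b)\ge\Gamma_j+\langle u_j,h-h_j\rangle+\langle b_j-Qm_j,b-b_j\rangle+\tfrac12\|b-b_j\|^2,$$
and the last two terms sum to at least $-1/(2J)$. The same argument shows that the final choice of $b$ satisfies $\Gamma(y_J,b)\le G(y_J)+1/(2J)$.

Let $\Psi_0=0$ and $\Psi_j=t_jG(y_j/t_j)$. Applying (4) at $y_j/t_j$ and at $y_{j-1}/t_{j-1}$ gives
$$\Psi_j\le t_j\Gamma_j+\langle u_j,v_j\rangle+t_jR_j(v_j/t_j),$$
$$\Psi_{j-1}\ge t_{j-1}\Gamma_j+\delta_j\langle u_j,h_j\rangle-\tfrac1{2J}.$$
The second inequality also holds for $j=1$, because $t_0=0$ and $h_1=0$. Subtracting and using (3), we get
$$\Psi_j-\Psi_{j-1}-\langle u_j,v_j\rangle+\tfrac{\delta_j}2\|u_j\|^2\le\delta_j\ln Z+\tfrac{1+\delta_j}{2J}+t_jR_j(v_j/t_j).$$
Sum over $j$, and use $\Psi_J=G(y_J)$ and $\|Qx-b\|^2\ge0$. The error terms, including the one from the final $b$, total $(J+2)/(2J)\le1$. ∎

**Lemma 6.5.** $\mathbb EW^2\le Z^2\exp\big(3+2rL+\mathcal EL(1+\tfrac12\ln2r)\big)$.

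*Proof.* We bound $\mathbb E\,e^{2t_jR_j(v_j/t_j)}$ conditionally on the earlier steps, and drop the index $j$. For each vertex $i$, the blocks of $x\sim\nu$ and of its mean $m$ satisfy
$$\|m_i\|^2\le L,\qquad\|x_i-m_i\|^2\le L,\qquad\mathbb E\|x_i-m_i\|^2\le L/2.$$

*The first step.* Here $v/t=u+\sqrt{2r}\,\xi$, with $\xi$ a standard Gaussian vector. Since $2t=1/r$ and $\nu$ is a product distribution,
$$e^{2tR(v/t)}=\prod_{i=1}^r\Big(\mathbb E_{x_i}e^{\langle(Pv/t)_i,\,x_i-m_i\rangle}\Big)^{1/r}.$$
We have $(P\xi)_i\sim N(0,(P^2)_{ii}I)$. Hölder's inequality therefore bounds the expectation by
$$\exp\Big(\frac1r\sum_i\big(\|(Pu)_i\|\sqrt L+r(P^2)_{ii}L\big)\Big)\le e^{2rL+\mathcal EL}.$$
Here we used $\sum_i\|(Pu)_i\|\le\sqrt r\,\|P^2m\|\le2r^2\sqrt L$.

*The later steps.* Let $x,x'\sim\nu$ be independent, and put $T=P(x+x'-2m)$. Integrating over $v$ gives
$$\mathbb E\,e^{2R(v/t)}=\mathbb E\,e^{z},\qquad z=\frac{\delta\langle u,T\rangle}{t}+\frac{\delta\|T\|^2}{2t^2}.$$
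The blocks of $x+x'-2m$ are independent and centered. So $\mathbb ET=0$ and
$$\mathbb E\|T\|^2=2\sum_i(P^2)_{ii}\,\mathbb E\|x_i-m_i\|^2\le\mathcal EL.$$
Moreover, $\|u\|^2\le2r^2L$, $\|T\|^2\le8r^2L$ and $1/(2r)\le t\le1$. Hence $|z|\le32r^4L\delta\le\sqrt\delta\le1$. Using Jensen's inequality and $e^z\le1+z+z^2$, we obtain
$$\mathbb E\,e^{2tR(v/t)}\le(\mathbb Ee^z)^t\le\exp\Big(\frac{\delta\mathcal EL}{2t}+\delta\Big).$$

Finally, $\sum_{j\ge2}\delta_j/t_j\le\ln2r$ and $\sum_j\delta_j=1$. Multiplying the conditional bounds and applying Lemma 6.4 proves the claim. ∎

*Proof of Theorem 6.1.* Draw the sets $U_i$ by Lemma 4.3 and run Algorithm 6.2 on them. By Lemmas 4.3, 6.3 and 6.5, the output is unbiased, and its second moment is at most $\tau^{-O((r+\mathcal E)\log r)}$ times its squared mean. One trial takes time $d\cdot\mathrm{poly}(r,s,L)=d\tau^{-O(r)}$. Average independent trials and apply Chebyshev's inequality. ∎

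## 7 Hardness for Cliques

We use the randomized Gap Exponential Time Hypothesis [Din16, MR17], in its standard bounded-occurrence form.

**Hypothesis 7.1 (Gap-ETH).** There are constants $c_0,\gamma,B>0$ with the following property. Consider 3-CNF formulas on $m$ variables in which each variable occurs in at most $B$ clauses. No randomized algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses.

We call formulas of the second kind *far*.

**Theorem 7.2.** Under Gap-ETH, there is a constant $\kappa>0$ such that the following holds for every sufficiently large fixed $r$.

1. For the Gaussian kernel, neither $Z(K_r)$ nor $Z^*(K_r)$ can be approximated within a factor $2$ in time $\mathrm{poly}(d)\,(n\tau^{-r})^{\kappa\log\log r}$.
2. For arbitrary weights in $[\tau,1]$, the partite density of $K_r$ cannot be approximated within a factor $2$ in time $O((n\tau^{-r})^{\kappa r})$.

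Part 2 is a standard clause-grouping reduction in the style of [MR17]. We include it to show that Theorem 6.1 depends on the kernel structure.

For Part 1, let $q=2^b$ be the largest power of two with $q\le\frac12\sqrt{\ln r}$, so that $b=\Theta(\log\log r)$. Adding dummy variables and slightly decreasing $\gamma$, we may assume that $m=bD$ for an integer $D$. Let $\xi\sim N(0,\frac12I_D)$, which has density $\pi^{-D/2}e^{-\|\xi\|^2}$. Put $\alpha=\gamma^2/(8B^2\sqrt r)$.

**Lemma 7.3.** There is a test on $\mathbb R^D$, computable in time $\mathrm{poly}(m)$, with two properties.

- If the formula is satisfiable, there is a point $c^*\in[0,2\pi]^D$ such that $c^*+\xi$ passes with probability at least $1-e^{-\alpha D}$.
- If the formula is far, then for every $c\in\mathbb R^D$, the point $c+\xi$ passes with probability at most $e^{-\alpha D}$.

*Proof.* Split the variables into $D$ groups of size $b$. Identify the assignments to a group with $\sigma\in\{0,\dots,q-1\}$. Consider the Fejér kernels
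$$p_\sigma(z)=\frac1q\sum_{|l|<q}\Big(1-\frac{|l|}q\Big)\cos\big(l(z-2\pi\sigma/q)\big).$$
They are nonnegative, they sum to $1$ at every $z$, and $p_\sigma(2\pi\sigma/q)=1$. Each $c\in\mathbb R^D$ thus defines a random assignment, in which group $i$ independently takes the value $\sigma$ with probability $p_\sigma(c_i)$.

Let $\psi_\sigma$ be obtained from $p_\sigma$ by multiplying its $l$th term by $e^{l^2/4}$. Then $\mathbb E\psi_\sigma(z+\xi_i)=p_\sigma(z)$ and $|\psi_\sigma|\le e^{q^2/4}$. Define
$$T(y)=\sum_C\ \sum_{(\sigma_i)\text{ violating }C}\ \prod_i\psi_{\sigma_i}(y_i),$$
where $C$ ranges over the clauses and $i$ ranges over the at most three groups meeting $C$. Then $\mathbb ET(c+\xi)$ is the expected number of clauses violated by the random assignment. It equals $0$ when $c$ encodes a satisfying assignment. For a far formula it is at least $\gamma m$ for every $c$.

Let $y$ pass if $T(y)\le\gamma m/2$. Each clause contributes at most $q^3e^{3q^2/4}\le e^{q^2}\le r^{1/4}$ in absolute value. Changing one coordinate therefore changes $T$ by at most $2bBr^{1/4}$. Theorem 8.1 gives both properties. ∎

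*Proof of Theorem 7.2, Part 1.* The ball of radius $8\sqrt D$ about the origin has volume $V\le34^D$. Draw $N=\lceil2^DV\pi^{-D/2}\rceil$ uniform points from it, and keep those that pass the test. The dataset consists of the kept points divided by $\sqrt r$. If fewer than $r$ points are kept, we declare the formula far. We may take $\tau=e^{-256D/r}$, so $n\tau^{-r}=2^{O(D)}$ with an absolute constant in the exponent.

Let $S(c)=\sum_{y\text{ kept}}e^{-\|y-c\|^2}$ and $\Lambda=N\pi^{D/2}/V\ge2^D$. Then $S(c)$ is a sum of $N$ independent $[0,1]$-valued variables, and its mean is
$$\mu(c)=\Lambda\cdot\Pr[c+\xi\text{ lies in the ball and passes}].$$
The clique formed by kept points $y_1,\dots,y_r$ with centroid $\bar y$ has weight
$$e^{-\sum_i\|y_i-\bar y\|^2}=\max_c\prod_ie^{-\|y_i-c\|^2}=\Big(\frac r\pi\Big)^{D/2}\int\prod_ie^{-\|y_i-c\|^2}\,dc.\tag{5}$$
Let $\Sigma$ be the total weight of all ordered tuples, and let $\Sigma^*\le\Sigma$ be that of the distinct ones. These are known multiples of $Z(K_r)$ and $Z^*(K_r)$. In what follows, $r$ is fixed and $D\to\infty$.

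Suppose the formula is satisfiable. We have $\|c^*\|\le2\pi\sqrt D$, and $\|\xi\|\le\sqrt D$ with probability $1-o(1)$. So $\mu(c^*)\ge\Lambda/2$. By Chebyshev's inequality, $S(c^*)\ge\Lambda/4$ with probability $1-o(1)$. Every term of $S(c^*)$ is at most $1$, so the middle expression in (5) gives
$$\Sigma^*\ge(S(c^*)-r)^r\ge(\Lambda/8)^r.$$

Suppose the formula is far, and expand $S(c)^r$ over sequences of indices. Each index after the first either repeats an earlier one or is new. Hence
$$\mathbb ES(c)^r\le\mu(c)(\mu(c)+r)^{r-1}\le\mu(c)\,(2\Lambda e^{-\alpha D})^{r-1}.$$
Since $\int\mu(c)\,dc\le\Lambda V$, the last expression in (5) gives
$$\mathbb E\Sigma\le(2\Lambda)^r\big(34\sqrt r\,e^{-(r-1)\alpha}\big)^D.$$
We have $(r-1)\alpha=\Omega(\sqrt r)$, so this is $o(\Lambda^r)$ when $r$ is large. By Markov's inequality, $\Sigma\le(\Lambda/8)^r/10$ with probability $1-o(1)$.

A factor-$2$ approximation of either density thus separates the two cases. Rounding the coordinates to $O(\log D)$ bits changes each clique weight by a factor $1+o(1)$, so the separation survives. The assumed algorithm would decide the formula in time $2^{O(D+\kappa D\log\log r)}=2^{O(m/b+\kappa m)}$. For small $\kappa$ and large $r$, this contradicts Gap-ETH. ∎

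*Proof of Theorem 7.2, Part 2.* Assign each clause independently to one of $r$ groups. Call two clauses *linked* if they share a variable. There are at most $Bm$ clauses and at most $B^2m/2$ linked pairs. By Theorem 8.1, with probability $1-o(1)$, each group has at most $2Bm/r$ clauses and at most $2B^2m/r^2$ linked pairs run between any two groups.

Let $V_i$ consist of the assignments to the variables of group $i$ that satisfy its clauses, so that $|V_i|\le2^{6Bm/r}$. If some $V_i$ is empty, the formula is far. Give two partial assignments weight $1$ if they agree on their common variables, and weight $\tau=2^{-28B^3m/(\gamma r^2)}$ otherwise. A satisfiable formula yields a clique of weight $1$.

For a far formula, fix any tuple in $\prod_iV_i$. Give each variable the value chosen by the group of the first clause containing it. At least $\gamma m$ clauses are violated, and each is linked to a clause in a group that disagrees with its own. This gives at least $\gamma m/2$ linked pairs, and hence at least $\gamma r^2/(4B^2)$ disagreeing pairs of groups. The total weight of all tuples is then at most $2^{6Bm}\cdot2^{-7Bm}=o(1)$. Since $(n\tau^{-r})^{\kappa r}=2^{O(\kappa m)}$ and the reduction takes time $2^{O(m/r)}$, the claim follows. ∎

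## 8 Auxiliary Inequalities

**Theorem 8.1 (McDiarmid [McD89]).** Let $f$ be a function of $D$ independent random variables. Suppose that changing one variable changes $f$ by at most $a$. Then for every $\lambda>0$, each of $\Pr[f\ge\mathbb Ef+\lambda]$ and $\Pr[f\le\mathbb Ef-\lambda]$ is at most $\exp(-2\lambda^2/(Da^2))$.
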